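\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\av}{av}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kg}{K^{\mathrm{[g]}}}
\newcommand{\Kl}{K^{\mathrm{[l]}}}

\begin{document}

\title{A Short Convergence Proof for Time-Correlated
Sparsification with Over-the-Air Model Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-correlated sparsification with hybrid aggregation (TCS-H) is a federated learning algorithm of Sun, Zhou, Niu and G\"und\"uz that combines local training, compression and a noisy analog uplink. We give a short, self-contained proof of its convergence theorem. One radius controls both the compression error and the drift of the local models, and the descent step uses only the definitions of smoothness and strong convexity. Neither of the original conditions on the learning-rate shift is needed. The original bound contains a constant $A_1$ that is specified only through a lower limit. We prove that bound with an explicit admissible $A_1$. Two examples show that it is false in general when $A_1$ equals the lower limit, and that on these examples our value is optimal up to a constant factor.
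\end{abstract}

\section{Introduction}

In federated edge learning, wireless devices fit a common model to their own data and exchange updates through a base station (BS) \cite{McMahan}. The uplink traffic can be cut by quantizing the updates \cite{QSGD}, by sparsifying them \cite{Stich,Basu}, or by letting the channel add them over the air \cite{Zhu}. TCS-H \cite{Sun} does all three, using the shared sparsification mask of \cite{Ozfatura}. Its main guarantee, \cite[Theorem 1]{Sun}, is an explicit $O(1/T)$ bound after $T$ rounds for smooth, strongly convex losses.

No proof is printed in \cite{Sun}, which refers to the perturbed iterate analyses of \cite{Stich,Basu}. That route combines a descent lemma for small learning rates, an inductive bound on the squared compression error, a bound on the deviation of the local models, and a lemma on weighted recursions. A more compact descent lemma, valid under weaker noise assumptions, is given in \cite{EF}. It still needs a small learning rate, a bound on the gradient by the optimality gap, and a splitting of the cross term between gradient and error. The recent tight rates of \cite{Tight} concern exact gradients and constant learning rates without local iterations, so they do not cover TCS-H.

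In this paper, we apply smoothness at the \emph{expected next} virtual iterate and discard the optimality gap there. No cross term arises, and the squared gradient has the favorable sign. Only three distances are left to estimate, and one geometric series bounds them all. The proof invokes no result from the works above.

The individual tools are known. Virtual iterates come from \cite{Mania,Stich}, and the telescoping weights from \cite{Stich}. The three-point inequality \eqref{three} underlies the perturbed strong convexity lemma of \cite{SCAFFOLD}. Using smoothness at the next iterate is standard for proximal methods \cite{Beck}, and is done for federated averaging in \cite{Guide}. Unrolling the unsquared error is also in use, e.g., in \cite{Bystrov}. Our contribution is to combine them so that the other lemmas and the conditions on the learning rate disappear.

The statement in \cite{Sun} requires one clarification. It involves a constant $A_1\geq A_0$, where $A_0$ is explicit. In the memory contraction lemma of \cite{Basu}, where this constant originates, the claim is that such a constant \emph{exists}. We prove the theorem in that sense, with an explicit $A_1$ and every other coefficient as printed. The claim for \emph{every} $A_1\geq A_0$ is false, as Section~\ref{examples} shows, although we do obtain it for all large $T$.

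\section{Time-Correlated Sparsification with Hybrid Aggregation}

There are $N$ devices with empirical losses $F_n:\mathbb{R}^d\to\mathbb{R}$, and the objective is $F=\frac1N\sum_nF_n$. As in \cite[Theorem 1]{Sun}, all devices take part in every round. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\av(u)=\frac1N\sum_nu_n$ for the average over devices. Given models $w_{-1},w_0$ and errors $e_{0,n}=0$, round $t\geq1$ runs as follows.

\emph{1) Local SGD:}
Device $n$ sets $w_{t,n,0}=w_{t-1}$ and takes $H$ stochastic gradient steps
\[
w_{t,n,i+1}=w_{t,n,i}-\eta_t\nabla F_n(w_{t,n,i};\mathcal{B}_{t,n,i+1}),\qquad 0\leq i<H,
\]
with independent, uniformly drawn mini-batches of size $B$. Adding its stored error gives $u_{t,n}=e_{t-1,n}+w_{t,n,H}-w_{t-1}$.

\emph{2) Local Model Compression:}
The global mask $m_t$ selects the $\Kg$ entries of $w_{t-1}-w_{t-2}$ of largest magnitude. The local mask $m_{t,n}$ selects the $\Kl$ entries of $(\mathbf{1}-m_t)\circ u_{t,n}$ of largest magnitude. Ties are broken arbitrarily, and zero entries are never selected. The new error is
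\[
e_{t,n}=u_{t,n}-m_t\circ u_{t,n}-Q(m_{t,n}\circ u_{t,n}).
\]
Here $Q$ is the $q$-bit quantizer of \cite{QSGD}. It randomly rounds each entry of its input $b$ to a neighboring multiple of $2^{1-q}|b|$, and leaves exact multiples unchanged.

We take $1\leq\Kl<2^{2q-2}$ and $\Kg+\Kl\leq d$. If $\Kl$ were zero, the coordinates outside the first global mask would never move, and convergence would fail in general.

\emph{3) Global Model Aggregation:}
With a power scalar $\sigma_t>0$, the BS forms
\begin{equation}\label{update}
w_t=w_{t-1}+\av(u_t-e_t)+\frac{z_t}{\sigma_tN}.
\end{equation}
The channel noise $z_t$ has fresh $\mathcal{N}(0,\sigma_0^2)$ entries on the global mask and vanishes elsewhere.

\section{Convergence Analysis}

We first measure how much of an update is lost in compression.

\begin{lemma}\label{compress}
Let $\delta=\big(1-\frac{\Kl}{2^{2q-2}}\big)\frac{\Kl}{d}$. Then $|e_{t,n}|^2\leq(1-\delta)|u_{t,n}|^2$.
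\end{lemma}

\begin{proof}
Let $r=(\mathbf{1}-m_t)\circ u_{t,n}$ and $b=m_{t,n}\circ u_{t,n}$, so that $|b|^2\geq\frac{\Kl}{d}|r|^2$. The two parts of $e_{t,n}=(r-b)+(b-Q(b))$ have disjoint supports. Hence
\[
|e_{t,n}|^2\leq|r|^2-|b|^2+\Kl2^{2-2q}|b|^2\leq(1-\delta)|r|^2\leq(1-\delta)|u_{t,n}|^2.\qedhere
\]
\end{proof}

The assumptions are those of \cite{Sun}. Each $F_n$ is $L$-smooth and $\mu$-strongly convex:
\begin{equation}\label{convex}
\frac\mu2|x-y|^2\leq F_n(x)-F_n(y)-\langle\nabla F_n(y),x-y\rangle\leq\frac L2|x-y|^2
\qquad\text{for all }x,y.
\end{equation}
The gradient of one random sample at $w_{t,n,i}$ has second moment at most $G^2$ for all $t,n,i$. We need this only in total expectation.

Let $w^*$ minimize $F$, and put $F^*=F(w^*)$, $\kappa=L/\mu\geq1$ and $Z=\sigma_0^2\Kg/N^2$. The quantities used in \cite{Sun} are
\begin{gather*}
S_T=\sum_{t=1}^T(a+t)^2,\qquad
\bar w_T=\frac1{S_T}\sum_{t=1}^T(a+t)^2w_{t-1},\qquad
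\gamma=\Big(1-\frac{\Kl}{2^{2q-2}}\Big)\frac{\Kg+\Kl}{d},\\
V_1=\Big(\frac{7\mu}2+6L\Big)HZ,\qquad
V_2=\frac{HG^2}{BN},\qquad
V_3=\frac{3\mu+9L}{2}G^2(H-1)H+(14\mu+24L)\frac{A_1H^3G^2}{\gamma}.
\end{gather*}
That paper requires $a>\max\{4H/\gamma,32\kappa\}$ and $A_1\geq A_0\triangleq\frac{4a\gamma(1-\gamma^2)}{a\gamma-4H}$. Its conclusion is \eqref{original} below, with the expectation left implicit.

\begin{theorem}\label{main}
Let $a>0$, $\eta_t=\frac{8}{\mu H(a+t)}$ and $R=\frac2\delta+\frac4{a\delta^2}$. For every $T\geq1$,
\begin{equation}\label{new}
\E F(\bar w_T)-F^*\leq\frac{L}{6S_T}\bigg[a^3|w_0-w^*|^2+Z\sum_{t=1}^T\frac{(a+t)^3}{\sigma_t^2}
+\frac{32T(T+2a+1)}{\mu^2H^2}V_2+\frac{512(3+\kappa)TR^2G^2}{\mu^2}\bigg].
\end{equation}
In particular, if $\sigma_t=(a+t)^2$ and $A_1\geq\gamma R^2/7$, then
\begin{equation}\label{original}
\E F(\bar w_T)-F^*\leq\frac{La^3}{4S_T}|w_0-w^*|^2+\frac{LT^2}{\mu HS_T}V_1
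+\frac{8LT(T+2a+1)}{\mu^2H^2S_T}V_2+\frac{64LT}{\mu^3H^3S_T}V_3.
\end{equation}
Thus \cite[Theorem 1]{Sun} holds with $A_1=\max\{A_0,\gamma R^2/7\}$.
\end{theorem}

\begin{proof}
Translate so that $w^*=0$. For a family $u=(u_n)$ of random vectors, let $\|u\|^2=\frac1N\sum_n\E|u_n|^2$, treating a single vector as a constant family. Averaging is an orthogonal projection for this norm, so $\|\av(u)\|$ and $\|u-\av(u)\|$ are at most $\|u\|$.

Define the virtual model $\tilde w_t=w_t+\av(e_t)$. Fix a round $t$, and write $s=a+t$, $\eta=\eta_t$ and
\[
y_i=(w_{t,n,i})_n,\qquad x_i=\av(y_i+e_{t-1}),\qquad
v_i=\frac1N\sum_n\nabla F_n(w_{t,n,i}),\qquad p_i=x_i-\eta v_i.
\]
Then $x_0=\tilde w_{t-1}$, the point $p_i$ is the conditional mean of $x_{i+1}$ given the past, and \eqref{update} reads $\tilde w_t=x_H+z_t/(\sigma_tN)$.

\emph{1) One Radius:}
By Jensen's inequality, the exact and the mini-batch gradients have $\|\cdot\|$-norm at most $G$. So $b_i=y_i-w_{t-1}$ satisfies $\|b_i\|\leq i\eta G$. With $\rho=1-\delta/2\geq\sqrt{1-\delta}$, Lemma~\ref{compress} gives $\|e_t\|\leq\rho(\|e_{t-1}\|+\eta_tHG)$ in every round. Unroll this, and use $\eta_{t-k}\leq(1+k/a)\eta$ for $0\leq k<t$:
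\[
\|e_{t-1}\|+\eta HG\leq\eta HG\sum_{k\geq0}\rho^k\Big(1+\frac ka\Big)\leq\eta HGR=\frac{8GR}{\mu s}\triangleq\Delta.
\]
For $0\leq i<H$, each of the differences
\begin{equation}\label{radius}
w_{t-1}-y_i=-b_i,\qquad
\tilde w_{t-1}-y_i=\av(e_{t-1})-b_i,\qquad
p_i-y_i=\av(e_{t-1})-(b_i-\av(b_i))-\eta v_i
\end{equation}
therefore has norm at most $\|e_{t-1}\|+(i+1)\eta G\leq\Delta$.

\emph{2) One Local Step:}
Subtracting the lower bound in \eqref{convex} at $x=0$ from the upper bound at $x=p$ gives
\begin{equation}\label{three}
F_n(p)-F_n(0)\leq\langle\nabla F_n(y),p\rangle+\frac L2|p-y|^2-\frac\mu2|y|^2.
\end{equation}
Take $p=p_i$ and $y=w_{t,n,i}$, and average over $n$. The left side becomes $F(p_i)-F^*\geq0$, so $2\E\langle v_i,p_i\rangle\geq\mu\|y_i\|^2-L\Delta^2$. Consequently,
\[
\|x_i\|^2=\|p_i+\eta v_i\|^2\geq\|p_i\|^2+\eta\mu\|y_i\|^2-\eta L\Delta^2.
\]
The sampling errors of the $N$ mini-batches are conditionally centered and independent, each with second moment at most $G^2/B$. Hence $\|x_{i+1}\|^2\leq\|p_i\|^2+\eta^2G^2/(BN)$, and
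\begin{equation}\label{step}
\|x_{i+1}\|^2\leq\|x_i\|^2-\eta\mu\|y_i\|^2+\eta L\Delta^2+\frac{\eta^2G^2}{BN}.
\end{equation}

\emph{3) Summation:}
By the first two differences in \eqref{radius} and by $2(\|y_i\|-3\Delta)^2\geq0$,
\[
3\|w_{t-1}\|^2+3\|\tilde w_{t-1}\|^2\leq6(\|y_i\|+\Delta)^2\leq8\|y_i\|^2+24\Delta^2.
\]
Insert this into \eqref{step}, where $\eta\mu=8/(Hs)$. Sum over $0\leq i<H$ and add the conditionally centered channel noise:
\[
\|\tilde w_t\|^2+\frac3s\|w_{t-1}\|^2\leq\Big(1-\frac3s\Big)\|\tilde w_{t-1}\|^2+\frac Z{\sigma_t^2}+\eta^2V_2+\frac{8(3+\kappa)}{s}\Delta^2.
\]
Multiply by $s^3$ and use $s^3-3s^2\leq(s-1)^3$:
\[
3s^2\|w_{t-1}\|^2\leq(s-1)^3\|\tilde w_{t-1}\|^2-s^3\|\tilde w_t\|^2
+\frac{s^3Z}{\sigma_t^2}+\frac{64sV_2}{\mu^2H^2}+\frac{512(3+\kappa)R^2G^2}{\mu^2}.
\]
The sum over $t=1,\dots,T$ telescopes. Since $\tilde w_0=w_0$, it bounds $3\sum_t(a+t)^2\|w_{t-1}\|^2$ by the bracket in \eqref{new}. This proves \eqref{new}, because
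\[
F(\bar w_T)-F^*\leq\frac L2|\bar w_T|^2\leq\frac L{2S_T}\sum_{t=1}^T(a+t)^2|w_{t-1}|^2.
\]

Finally, let $\sigma_t=(a+t)^2$. The sum in \eqref{new} is then at most $T$, and each of the first three terms of \eqref{new} is at most its counterpart in \eqref{original}. For the fourth terms, divide both by $64LTG^2/(\mu^2S_T)$ and note that $\kappa\geq1$ gives
\[
\tfrac43(3+\kappa)R^2\leq(14+24\kappa)R^2/7\leq(14+24\kappa)A_1/\gamma.\qedhere
\]
\end{proof}

We add three remarks. First, \eqref{new} gives the rate $O(1/T)$ already for $\sigma_t=a+t$, so the power scalar need not grow quadratically.

Second, the $V_2$ term has coefficient $16/3$ in \eqref{new} and $8$ in \eqref{original}. The difference covers the whole last term of \eqref{new} once $T+2a+1\geq32(3+\kappa)HBNR^2$. For such $T$, \eqref{original} holds for every $A_1\geq0$.

Third, \cite[Lemma 1]{Sun} asserts Lemma~\ref{compress}, in expectation, with $\gamma$ in place of $\delta$. This fails in general, because the global mask is fixed before the update is known. A vector that is zero on that mask and constant off it leaves at least a fraction $1-\Kl/(d-\Kg)$ of its squared norm in the error, and this can exceed $1-\gamma$. Our proof works with any $\delta\in(0,1]$ such that $\|e_t\|^2\leq(1-\delta)\|u_t\|^2$ for all $t$, including $\delta=1$ when nothing is compressed. If $\delta=\gamma$ is valid and $a>4H/\gamma$, then $R\leq3/\gamma$, so $A_1=9/(7\gamma)$ suffices. For $\gamma\leq4/5$ this is at most $A_0/\gamma$, which corresponds to the factor $1/\gamma^2$ in \cite{Basu}.

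\section{Counterexamples}\label{examples}

This section is not needed for Theorem~\ref{main}. It shows that $A_1$ cannot be lowered to $A_0$, even for $\Kg=0$, where \cite[Lemma 1]{Sun} is correct.

\begin{proposition}
Fix $\sigma_0\geq0$. For every sufficiently large multiple $d$ of $12$ and each $\Kg\in\{0,d/2\}$, there is an instance satisfying the hypotheses of \cite[Theorem 1]{Sun}, with $A_0\leq5$, on which \eqref{original} can hold for all $T$ only if $A_1=\Omega(\gamma R^2)$. Here $\gamma R^2$ is of order $d$ for $\Kg=0$, and of order $d^2$ for $\Kg=d/2$.
\end{proposition}

\begin{proof}
Take $H=B=\Kl=1$, $q=2$ and $\sigma_t=(a+t)^2$. Each device holds one sample, with loss $F_n(w)=\frac12|w-c_n|^2$, where $\av(c)=0$. Then $L=\mu=1$, $\eta_t=8/(a+t)$, $F(w)-F^*=\frac12|w|^2$ and $\delta=3/(4d)$. The quantizer is exact, since its input has at most one nonzero entry.

For large $d$, both instances below satisfy
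\[
d/16\leq a\leq48d,\qquad a\gamma\geq20,\qquad T=\Theta(d),\qquad |w_0|,|c_n|\leq\sqrt{2d}.
\]
Hence $a>\max\{4/\gamma,32\}$, $A_0\leq5$, $R=\Theta(d)$ and $S_T=\Theta(d^3)$.

\emph{1) The Gradient Bound:}
Let $P_t=\max_n\max\{|\tilde w_t|,|e_{t,n}|,|c_n|\}$, so that $|\nabla F_n(w_t)|=|w_t-c_n|\leq3P_t$. A local step only shrinks this gradient. We have
\[
\tilde w_t=(1-\eta_t)\tilde w_{t-1}+\eta_t\av(e_{t-1})+\frac{z_t}{\sigma_tN},\qquad
|e_{t,n}|\leq\sqrt{1-1/d}\,(1+3\eta_t)P_{t-1}.
\]
Therefore $P_t\leq\lambda_tP_{t-1}+|z_t|/\sigma_t$, where $\lambda_t=\exp(\max\{0,3\eta_t-\frac1{2d}\})$. Since $\lambda_t=1$ once $a+t\geq48d$, the product of all $\lambda_t$ is at most $(48d/a)^{24}$. Thus, for all $t$,
\[
\|P_t\|\leq(48d/a)^{24}\big(\sqrt{2d}+\sigma_0\sqrt d/a\big),
\]
and the moment assumption holds with $G^2=O(d)$. It holds surely if $\Kg=0$ or $\sigma_0=0$.

The second and third terms of \eqref{original} are now $O(1)$, and the fourth is $O(A_1/(\gamma d))$. It remains to make $F(\bar w_T)-F^*$ exceed the first term by $\Omega(d)$, for then \eqref{original} forces $A_1=\Omega(\gamma d^2)=\Omega(\gamma R^2)$.

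\emph{2) A Large Global Mask:}
Let $\Kg=d/2$, $N=1$, $c_1=0$, $w_0=\mathbf{1}$, $a=d/16$ and $T=d/4$. Then $\gamma>3/8$. Each global mask after the first lies in the union of the two masks of the preceding round. So at most $\Kg+T$ coordinates move during the first $T$ rounds, and at least $d/4$ entries of $\bar w_T$ equal $1$. This gives $F(\bar w_T)-F^*\geq d/8$. As $S_T\geq T^3/3$, the first term of \eqref{original} is at most $3d/256$.

\emph{3) No Global Mask:}
Let $\Kg=0$, $N=3$, $w_0=0$, $a=48d$ and $T=d/3$. Then $a\gamma=36$, and the first term of \eqref{original} vanishes. Split the coordinates into three blocks of size $T$. Let $c_n$ equal $2$ on block $n$ and $-1$ elsewhere. Put $\tau_t=\sum_{j=1}^t\eta_j$, so that $\tau_T\leq1/18$.

We claim that in each round $t\leq T$, device $n$ sends the value $2\tau_t$ on a previously unsent coordinate of block $n$. Suppose this holds before round $t$. Then all model entries so far lie in $[0,1)$, and the unsent ones are zero. So $u_{t,n}$ equals $2\tau_t$ on the unsent coordinates of block $n$. On the sent coordinates of that block it lies in $[0,2\tau_t)$, since their errors were reset. On the other blocks it lies in $(-2\tau_t,0]$. The claim follows by induction.

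A coordinate sent in round $j$ thus keeps the value $\frac23\tau_j$ through round $T$. For the $d/4$ coordinates with $T/4<j\leq T/2$, this value is at least $\frac23\cdot\frac T4\cdot\frac8{a+T}=\frac4{435}$. The models $w_{T/2},\dots,w_{T-1}$ carry at least half the weight in $\bar w_T$, so these entries of $\bar w_T$ are at least $\frac2{435}$. Hence $F(\bar w_T)-F^*=\Omega(d)$.
\end{proof}

\section{Conclusions}

The convergence bound for TCS-H follows from one geometric series, one three-point inequality and one telescoping sum. The argument works for every shift $a>0$ and every sequence of power scalars, and it gives the bound of \cite{Sun} with an explicit $A_1$. The smallest value of $A_1$ allowed there is valid for large $T$, but not for all $T$.

\end{document}
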